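# Graph Feedback Bandits on Similar Arms: Doubly Logarithmic Regret on Random Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the bandit model of Qi, Guo, Zhu and Zhang, in which pulling an arm reveals the rewards of all arms whose means are within $\epsilon$ of its own. Their algorithms have regret $O(\sqrt T\log T)$, and $\Omega(\sqrt T)$ is unavoidable in the worst case. We determine how far this guarantee can be improved when the $K$ means are drawn independently from a density on $[0,1]$ and the feedback graph is hidden. For Gaussian rewards and $T=\Theta(K)$, we find the optimal expected regret up to an additive constant. With uniform means it equals
$$\frac{\epsilon}{2}\log_2\log K+O(1).$$
The uniform law is a critical case. If the density is of order $(1-\mu)^{\beta-1}$, the optimal regret is bounded for $\beta<1$ and equals $\epsilon\log_{1+1/\beta}(\log K/\log\log K)+O(1)$ for $\beta>1$. A learner that is given the graph has bounded regret, so these formulas are also the price of not knowing the graph. Finally, we obtain regret $O(\log\log K)$ for subGaussian rewards without knowledge of the density, $\epsilon$ or $T$.

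## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and tries to earn nearly as much as the best arm would. Side observations make this task easier. They are described by a graph in which pulling an arm reveals the rewards of its neighbors.

Qi et al. (2024, 2025) introduced a model in which the means determine the graph: two arms are adjacent exactly when their means differ by less than $\epsilon$. Their motivation comes from recommendation and clinical trials, where there are many alternatives. Their stationary experiments use $K=10^4$ arms and $T=10^5$ rounds. For fixed $\epsilon$, Qi et al. (2025) prove an $O(\sqrt T\log T)$ regret bound both with and without knowledge of the graph. They also prove an $\Omega(\sqrt T)$ lower bound, using instances whose graph is complete.

On other instances, a pull gives a second kind of information. The *set* of arms that it reveals is a noiseless function of the means. For example, of two nearly optimal arms, the one with fewer neighbors is the better one. We ask how much this information is worth when the means are i.i.d. Our contributions are the following.

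1. We prove a doubly logarithmic lower bound for every policy that is not given the graph (Theorem 1). It holds even if the policy knows the law of the means and is told the exact mean of each arm it pulls.

2. We give an algorithm, Witness-Search, with regret $O(\log\log K+T/K)$ (Theorem 2). Its only input is $K$. For $T=\Theta(K)$, this improves $O(\sqrt T\log T)$ to $O(\log\log T)$.

3. We give a second algorithm, Screened-Search, which uses the law of the means and meets the lower bound up to an additive $O(T/K)$ (Theorem 3). This identifies a phase transition at $\beta=1$.

4. We show that the regret is $O(T/K)$ when the graph is known. For uniform means, this term is necessary whenever $T\le K^2$, and observing *all* rewards in every round raises the regret to $\Omega(\sqrt{K/\log K})$ (Proposition 2).

Table 1 summarizes the results. The uniform and half-triangle laws, which Qi et al. use in their ballooning setting, have $\beta=1$ and $\beta=2$.

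**Table 1.** Expected regret for $K\le T=O(K)$ and fixed $\epsilon\in(0,1)$. Here $\kappa=1+1/\beta$, and rewards are Gaussian.

| | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Upper bound of Qi et al. (2025) | $O(\sqrt T\log T)$ | $O(\sqrt T\log T)$ | $O(\sqrt T\log T)$ |
| Optimal, without graph | $O(1)$ | $\frac\epsilon2\log_2\log K+O(1)$ | $\epsilon\log_\kappa\frac{\log K}{\log\log K}+O(1)$ |
| Optimal, with graph | $O(1)$ | $O(1)$ | $O(1)$ |

## 2 Related Works

Graph feedback goes back to Mannor and Shamir (2011) and, for stochastic rewards, to Caron et al. (2012). Cohen et al. (2016) showed that hiding the graph costs at most logarithmic factors in the worst-case stochastic regret for a given independence number. These works do not use the graph as evidence about the means.

The closest work besides that of Qi et al. is by Xu et al. (2018). They give the learner all or part of the similarity graph in advance, without side observations. They show that in a known connected graph, only arms with the same neighborhood as the best or the worst arm can be optimal. The last step of our algorithms, and our bound with a known graph, rest on this observation. Our problem is the regret incurred while discovering the relevant part of the graph.

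Bandits with many i.i.d. arms were studied by Berry et al. (1997), and the exponent $\beta$ is standard in that literature (Wang et al., 2008). Without side observations, Bayati et al. (2020) prove a Bayesian lower bound of $\Omega(\min\{\sqrt T,K\})$ for $\beta=1$.

Kleinberg and Leighton (2003) proved that posting prices to buyers with a common unknown value has regret $\Theta(\log\log T)$. Their search makes many cheap queries and one expensive query per phase, and squares the length of its interval. Witness-Search borrows this schedule. Here, however, the learner cannot choose where to query, since it can only pull arms whose positions are unknown. It also receives noisy observations of $\Theta(K)$ arms in every round. Our lower bound has to control these observations, and they cause both the factor $1/2$ and the phase transition.

## 3 Problem Formulation

### 3.1 Graph Feedback with Similar Arms

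There are $K$ arms with means $\mu(i)\in[0,1]$, and a horizon $T\ge K$. We call $x_i=1-\mu(i)$ the *deficit* of arm $i$. Fix $\epsilon\in(0,1)$ and let
$$N_i=\{j:|x_i-x_j|<\epsilon\}.$$
The *degree* of $i$ is $|N_i|$. Arms with equal neighborhoods are *twins*.

In round $t$ the learner pulls $i_t$ and sees the pairs $(j,X_t(j))$ for $j\in N_{i_t}$. It sees nothing else of the graph. This is the information used by the stationary algorithms "without graph" of Qi et al. (2025).

Given the means, the rewards are independent across arms and rounds, and $X_t(j)$ is $\frac12$-subGaussian with mean $\mu(j)$. *Gaussian rewards* means $X_t(j)\sim\mathcal N(\mu(j),1/4)$.

### 3.2 Random Instances

**Assumption 1.** The deficits are i.i.d. with a density $f$ on $(0,1]$ such that $c_0x^{\beta-1}\le f(x)\le C_0x^{\beta-1}$, for some $\beta,c_0,C_0>0$.

This assumption holds throughout. Let $x_{(1)}<\dots<x_{(K)}$ be the ordered deficits and let $i^*$ be the best arm. The regret, averaged over the instance, is
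$$R_T(\pi)=\mathbb E\sum_{t=1}^T\big(x_{i_t}-x_{(1)}\big).$$
The *cost* of a sequence of pulls is the sum of their deficits. It is an upper bound on their regret.

### 3.3 Notations

We write $F$ for the distribution function of the deficits. For an interval $I$, $F(I)$ is its mass and $\#I$ is the number of deficits in it. Put $L=\log K$, $\kappa=1+1/\beta$, $\epsilon_0=\min\{\epsilon,1-\epsilon\}$, and
$$D=\begin{cases}L,&\beta<1,\\ \sqrt L,&\beta=1,\\ \log L,&\beta>1,\end{cases}\qquad\qquad \Lambda=\epsilon\log_\kappa\frac LD .$$
Positive constants $c,C$ may change from line to line and depend only on $\epsilon,\beta,c_0,C_0$. We always assume that $K$ is sufficiently large in terms of these four parameters.

## 4 Stationary Environments

We first describe the graph near the best arm. We then prove the lower bound and present the two algorithms.

**Definition 1 (top set).** A set $S$ is a *top set* if it consists of the $n$ best arms for some $n\ge1$, and every $j\in S$ is adjacent to $i^*$ and has $x_j\le1-\epsilon$.

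**Proposition 1.** Let $S$ be a top set.

(a) For $j\in S$ we have $N_j=\{k:x_k<x_j+\epsilon\}$. Hence $S$ is a clique, the degree is nondecreasing in the deficit on $S$, and every arm of minimum degree in $S$ is a twin of $i^*$.

(b) If $a,b\in S$ and $w\in N_b\setminus N_a$, then $S\setminus N_w=\{j:x_j\le x_w-\epsilon\}$. This is a top set, and all its arms have smaller deficit and smaller degree than $b$.

*Proof.* Adjacency to $i^*$ gives $x_j-\epsilon<x_{(1)}$, which proves (a). Thus, for $j\in S$, we have $j\notin N_w$ exactly when $x_j\le x_w-\epsilon$. This inequality holds for $a$ and fails for $b$. Every arm $j$ that satisfies it has $x_j<x_b$, so $j\in S$ and $N_j\subseteq N_b\setminus\{w\}$. ∎

We call $w$ a *witness*. It is a poor arm, with deficit at least $\epsilon$, but one pull of it compares every arm of $S$ with the threshold $x_w-\epsilon$.

### 4.1 Lower Bounds

**Theorem 1.** For Gaussian rewards, every policy satisfies $R_T(\pi)\ge\Lambda-C$.

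The proof uses one potential $Z_t$ to control the elapsed time, the best arm found and the finest threshold known. Roughly, a pull near a positive multiple of $\epsilon$ can multiply $\log Z_t$ by $\kappa$. All other pulls increase it by $O(D)$ per unit of cost.

*Proof.* For $\beta<1$ we have $\Lambda=0$, so assume $\beta\ge1$. We only consider the first $T_0=\lfloor K^{1/\beta}\rfloor\le K$ rounds. After round $t$, we also tell the learner $y_t=x_{i_t}$. Let $\mathcal F_t$ be generated by its random seed and all its information after $t$ rounds, so that $i_{t+1}$ is $\mathcal F_t$-measurable. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$.

**Step 1: the posterior.** Let $O_t(j)$ be the number of observations of arm $j$, and let $V_t(j)$ be the sum of $1-X_r(j)$ over these observations. Since $y_r$ is revealed, the event $j\in N_{i_r}$ constrains only $x_j$. The likelihood of a history therefore factors over the unpulled arms. The posterior density of an unpulled arm $j$ is proportional to
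$$f(x)\,\chi(x)\,e^{\psi(x)},\qquad \psi(x)=4V_t(j)x-2O_t(j)x^2. \tag{1}$$
Here $\chi(x)\in\{0,1\}$ indicates that $x$ is consistent with the adjacencies and non-adjacencies of $j$ seen so far. It can change value only at the *cut points* $y_r\pm\epsilon$, $r\le t$.

Let $\mathcal G_t\in\mathcal F_t$ be the event that $-\sqrt{2tL}\le V_t(j)\le t+\sqrt{2tL}$ for all $j$. The sum of the first $k$ noise terms of an arm exceeds $\sqrt{2kL}$ in absolute value with probability at most $2K^{-4}$. By a union bound, all of $\mathcal G_0,\dots,\mathcal G_K$ hold with probability at least $1-2K^{-2}$. On $\mathcal G_t$, for $x\in[0,1]$,
$$-4\big(\sqrt{2tL}+tx\big)\le\psi'(x)\le4\big(\sqrt{2tL}+t\big). \tag{2}$$

**Step 2: the potential.** Let $v_t$ be the distance from $y_t$ to $\{\epsilon,2\epsilon,3\epsilon,\dots\}$. Put $A=1$ if $\beta=1$, and $A=(\beta+1)/(\beta-1)$ otherwise. Define
$$Z_t=\max\Big\{L^A,\ Dt,\ \max_{r\le t}y_r^{-1},\ \max_{r\le t}v_r^{-\kappa}\Big\}.$$
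Fix $t$ and abbreviate $Z=Z_t$, $y=y_{t+1}$ and $v=v_{t+1}$. Call round $t+1$ a *probe* if $v<Z^{-1/\kappa}$, and let $I_{t+1}$ be the indicator of this event. Set
$$\xi_{t+1}=\begin{cases}\log^+\frac1{vZ}&\text{on a probe},\\[2pt] \log^+\frac1{yZ}+Dy&\text{otherwise.}\end{cases}$$
We claim that
$$\log Z_{t+1}\le\kappa^{I_{t+1}}\big(\log Z_t+\xi_{t+1}\big). \tag{3}$$
On a probe, $1/y\le2/\epsilon\le Z$ and $D(t+1)\le2Z\le Z^\kappa$. Hence $Z_{t+1}\le\max\{Z,1/v\}^\kappa$. Otherwise, put $Z'=\max\{Z,1/y\}$. Then $v^{-\kappa}\le Z$, so $Z_{t+1}\le Z'+D\le Z'(1+Dy)$. This proves (3).

**Step 3: the expected increment.** We show that on $\mathcal G_t$,
$$\mathbb E_t\,\xi_{t+1}\le C\,\mathbb E_t I_{t+1}+CD\,\mathbb E_t\big[y(1-I_{t+1})\big]. \tag{4}$$
If $i_{t+1}$ has been pulled before, the round is not a probe and $\xi_{t+1}=Dy$, so (4) holds. Otherwise $y$ has the density (1), and we bound the two logarithms separately.

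*Deficits near zero.* Let
$$s=\min\Big\{Z^{-1/\kappa},\sqrt{D/(ZL)}\Big\}.$$
Since $Z\ge L$ and $Z\ge Dt$, we have $s\ge2/Z$ and $tLs^2\le1$. Moreover,
$$s^{-(\beta+1)}=\max\big\{Z^\beta,(ZL/D)^{(\beta+1)/2}\big\}\le DZ^\beta. \tag{5}$$
For $\beta=1$ this uses $L/D=D$, and for $\beta>1$ it uses $Z\ge L^A$.

The interval $(0,s)$ contains no cut point, because $|y_r-\epsilon|\ge v_r\ge Z^{-1/\kappa}$ and $y_r+\epsilon>s$. By (2), $\psi(x')\ge\psi(x)-10$ whenever $0<x<x'<s$. Hence, for $u\le1/Z$,
$$\mathbb P_t(y\le u)\le C\Big(\frac us\Big)^\beta\,\mathbb P_t(s/2<y<s)\le\frac{Cu^\beta}{s^{\beta+1}}\,\mathbb E_t\big[y\mathbf 1\{y<s\}\big].$$
A round with $y<s$ is not a probe, since $Z^{-1/\kappa}\le\epsilon/2$. Using (5), we get
$$\mathbb E_t\log^+\frac1{yZ}=\int_0^{1/Z}\mathbb P_t(y\le u)\frac{du}u\le CD\,\mathbb E_t\big[y(1-I_{t+1})\big].$$

*Deficits near $k\epsilon$, $k\ge1$.* The cut points $y_r\pm\epsilon$ are at distance at least $\min\{y_r,v_r\}\ge1/Z$ from $k\epsilon$. So $\chi$ is constant on $(k\epsilon-1/Z,k\epsilon)$ and on $(k\epsilon,k\epsilon+1/Z)$. For large $K$, each of these intervals either lies in $[\epsilon/2,1]$ or misses $(0,1)$. Also, $|\psi'|\le10Z$ by (2).

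On each such interval, the density (1) therefore vanishes or varies by at most a constant factor. It follows that $\mathbb P_t(v\le u)\le CuZ\,\mathbb P_t(v<1/Z)$ for $u\le1/Z$. Integrating against $du/u$ gives
$$\mathbb E_t\log^+\frac1{vZ}\le C\,\mathbb P_t(v<1/Z)\le C\,\mathbb E_tI_{t+1}.$$
This proves (4).

**Step 4: counting probes.** Let $\tau$ be the smaller of $T_0$ and the first $t$ at which $\mathcal G_t$ fails. Put
$$M=\sum_{t=1}^\tau I_t,\qquad \Xi=\sum_{t=1}^\tau\xi_t,\qquad B=\mathbb E\sum_{t=1}^\tau y_t(1-I_t).$$
The event $\{t<\tau\}$ belongs to $\mathcal F_t$ and implies $\mathcal G_t$. Thus (4) gives $\mathbb E\,\Xi\le C\,\mathbb EM+CDB$. Iterating (3) gives
$$\log Z_\tau\le\kappa^M(A\log L+\Xi).$$
We always have $Z_\tau\ge e$, and $Z_\tau\ge T_0$ with probability at least $1-2K^{-2}$. Taking logarithms and applying Jensen's inequality,
$$\mathbb EM\ge\log_\kappa L-C-\log_\kappa\big(A\log L+C\,\mathbb EM+CDB\big).$$
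If $\mathbb EM\le\log_\kappa L$, the last parenthesis is at most $CD(1+B)$, because $D\ge\log L$. Hence
$$\mathbb EM\ge\log_\kappa(L/D)-\log_\kappa(1+B)-C.$$
This inequality is trivial if $\mathbb EM>\log_\kappa L$, so it always holds.

Every probe costs at least $\epsilon-L^{-A/\kappa}$. Also, $\mathbb Ex_{(1)}\le\int_0^\infty e^{-cKx^\beta}dx\le C/T_0$. Therefore
$$R_T(\pi)\ge(\epsilon-L^{-A/\kappa})\,\mathbb EM+B-C\ge\Lambda+\big[B-\epsilon\log_\kappa(1+B)\big]-C.$$
The bracket is bounded below uniformly in $B\ge0$. ∎

### 4.2 Witness-Search

Proposition 1 suggests the following search. Sample arms from a top set, take a witness that separates the two smallest degrees seen, and use it to shrink the set. The spread of the degrees measures the cost of a sample, so the algorithm can decide when to stop sampling without knowing $F$.

> **Algorithm 1: Witness-Search.** Input: $K$.
>
> 1. Draw two arms $a,b$ independently and uniformly, and pull both. Repeat until $N_a\subseteq N_b$, $|N_b\setminus N_a|\ge K/L$, and the rewards revealed by $b$ have a larger average on $N_a$ than on $N_b\setminus N_a$.
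> 2. Pull any $w\in N_b\setminus N_a$ and set $S=N_a\setminus N_w$.
> 3. Start a phase. Set $\ell=\log(eK/|S|)$ and pull the arms of $S$ in uniformly random order. Let $\rho_k$ be the largest minus the smallest degree among the first $k$. Stop at the first $k$ with $k=|S|$ or $k\rho_k\ge K/\ell$.
> 4. If $k=|S|$, commit to an arm of minimum degree in $S$ for all remaining rounds.
> 5. Otherwise, among the arms pulled in this phase, let $a$ have the smallest degree and $b$ the next larger degree. Pull any $w\in N_b\setminus N_a$, replace $S$ by $S\setminus N_w$, and return to Step 3.

In both algorithms, if an instruction cannot be carried out, the learner plays arbitrarily from then on.

**Regret Analysis of Witness-Search.** Rewards are used only in Step 1, to tell the two ends of the graph apart.

**Theorem 2.** For $\frac12$-subGaussian rewards,
$$R_T(\pi_{\rm Witness})\le\epsilon\log_\kappa\log K+C\,T/K .$$

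*Proof Sketch.* Suppose the deficits in $S$ are of order $h$. A phase samples about $1/(h\ell)$ arms, at cost $O(1/\ell)$. The best of these have deficits of order $h(h\ell)^{1/\beta}$. One witness, at cost about $\epsilon$, therefore replaces $h$ by roughly $h^\kappa$. After $\log_\kappa L+O(1)$ phases the algorithm commits to a twin of $i^*$, which loses $O(1/K)$ per round. The full proof is in Appendix B.1.

### 4.3 Screened-Search

Witness-Search has the optimal leading term for $\beta>1$, and its bound is twice the optimum for $\beta=1$. To close the gap, we replace its early phases by a method that needs no witnesses.

Playing one arm of a top set $\nu$ times gives $\nu$ observations of every arm in the set. Because there are so many arms, we can shortlist only those whose empirical mean is about $\sqrt L$ standard deviations *above* $1$. Their deficits are of order $(\nu L)^{-1/2}$. Pulling a shortlisted arm $j$ then reveals its deficit almost exactly, through
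$$\hat x_j=F^{-1}(|N_j|/K)-\epsilon .$$

Put $\gamma=1/(4\beta+4)$ and $\nu_0=1$. For $\beta<1$, fix $0<\sigma<1<q$ with $\sigma(\beta+1)/2>q\beta$. The remaining parameters, for $k\ge1$, are as follows.

| | target $d_k$ | plays $\nu_k$ | last index $J$ |
|---|---|---|---|
| $\beta>1$ | $4^{1-k}L^{-1/2}$ | $1$ | $2$ |
| $\beta=1$ | $4^{1-k}L^{-1}$ | $\lceil4^{k-1}\sqrt L\rceil$ | $\lceil\sqrt L\rceil$ |
| $\beta<1$ | $L^{-q^{k-1}}$ | $\lceil d_k^{-\sigma}\rceil$ | $\max\{k:d_k\ge K^{-\gamma}\}$ |

> **Algorithm 2: Screened-Search.** Input: $K,\epsilon,F$.
>
> 1. Repeat Steps 1–2 of Algorithm 1 until $|S|\ge KF(\epsilon_0/5)$. Let $a_0$ be any arm of $S$.
> 2. For $k=0,\dots,J-1$:
>    - Pull $a_k$ for $\nu_k$ rounds. Shortlist the arms of $S$ whose average reward in these rounds is at least $1+\frac14\sqrt{L/\nu_k}$.
>    - Pull the shortlisted arms in uniformly random order until one has $\hat x_j\in[0.6d_{k+1},0.9d_{k+1}]$. Call it $a_{k+1}$.
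> 3. Pull any $w\in N_{a_{J-1}}\setminus N_{a_J}$, replace $S$ by $S\setminus N_w$, and continue from Step 3 of Algorithm 1.

**Regret Analysis of Screened-Search.** This algorithm matches Theorem 1.

**Theorem 3.** For Gaussian rewards, $R_T(\pi_{\rm Screened})\le\Lambda+C\,T/K$. Consequently,
$$\Lambda-C\le\inf_\pi R_T(\pi)\le\Lambda+C\,T/K .$$

*Proof Sketch.* Start from an arm of deficit $d$, and spend $\eta$ on each half of an iteration of Step 2. The new deficit is of order $\eta^{-1/\beta}(d/(\eta L))^{\kappa/2}$. For $\beta<1$ the exponent $\kappa/2$ exceeds one, and summable budgets reach a deficit of $K^{-c}$. For $\beta=1$ the new deficit is $d/(\eta^2L)$, so a constant factor is gained at cost $O(L^{-1/2})$. A bounded total cost then reaches $e^{-c\sqrt L}$, which saves half of the witnesses. For $\beta>1$ we only use the initial gain of $\sqrt L$. The full proof is in Appendix B.2.

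## 5 Known Graph Structure and Full Information

We now compare the hidden graph with two other forms of feedback. The proof is in Appendix B.3.

**Proposition 2.**

(a) If the graph is given in advance, some policy has $R_T\le CT/K$.

(b) Let $\beta=1$ and $K\le T\le K^2$, with Gaussian rewards. Every policy has $R_T\ge cT/K$, even if it is given the graph.

(c) Let $\beta=1$, with Gaussian rewards, and take $\epsilon\ge1$, so that every reward is observed in every round. Every policy has $R_T\ge c\sqrt{K/\log K}$.

**Remark 1.** For uniform means, Gaussian rewards and $K\le T\le K^2$, the optimal regret is therefore $\Theta(\log\log K+T/K)$ without the graph and $\Theta(T/K)$ with it. In this range it reaches the worst-case order $\sqrt T$ only when $T=\Theta(K^2)$.

**Remark 2.** Part (c) shows that the improvement comes from learning which arms are *not* observed. For $T=\Theta(K)$, completing the graph raises the regret from doubly logarithmic to polynomial.

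## 6 Conclusion

We have determined the optimal regret on random instances with similar arms and Gaussian rewards, up to an additive $O(T/K)$. When $T=\Theta(K)$, the $O(\sqrt T\log T)$ guarantee can be improved to $\Lambda+O(1)$ and no further, and $\Lambda$ is the price of not knowing the graph. The results are asymptotic in $K$ for fixed $\epsilon$, and the constants have not been optimized. We do not know whether $\Lambda+O(1)$ can be attained without knowing the law of the means.

## A Facts and Lemmas

By Assumption 1, $F(x)$ is of order $x^\beta$ on $[0,1]$, and $f$ is bounded above and below on $[\epsilon/2,1]$. An interval of length $\delta$ in $[0,1]$ has mass between $c\delta^{\max\{\beta,1\}}$ and $C\delta^{\min\{\beta,1\}}$.

**Lemma 1.** With probability at least $1-K^{-2}$, every interval $I$ satisfies
$$|\#I-KF(I)|\le C\big(\sqrt{KF(I)L}+L\big). \tag{6}$$

*Proof.* For a fixed $I$, Bernstein's inequality bounds the deviation by $\sqrt{10KF(I)L}+5L$, except with probability $2K^{-5}$. Take a union bound over the at most $K^2$ intervals with endpoints among the quantiles $F^{-1}(k/K)$. Any interval lies between two of these (the inner one possibly empty) whose masses are within $2/K$ of its own. ∎

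Call an instance *regular* if (6) holds. Then $\frac12KF(I)-CL\le\#I\le2KF(I)+CL$ for every $I$. This gives
$$c(r/K)^{1/\beta}\le x_{(r)}\le C(r/K)^{1/\beta}\qquad\text{for }CL\le r\le K. \tag{7}$$
By Proposition 1(a), it also gives, for arms $i,j$ in a top set with $x_i\le x_j$,
$$cK(x_j-x_i)-CL\le|N_j|-|N_i|\le CK(x_j-x_i)+CL. \tag{8}$$

Put $U=\lceil L^2K^{1-\min\{\beta,1\}}\rceil$. By (8), arms of equal degree in a top set have deficits within $CL/K$ of each other. An interval of this length contains fewer than $U$ deficits. Hence, on a regular instance,
$$\text{arms of a top set whose ranks differ by at least }U\text{ have different degrees.} \tag{9}$$

**Lemma 2.** Let $W$ be the largest value of $x_j-x_{(1)}$ over twins $j$ of $i^*$ with $x_j\le1-\epsilon$, and let $W=0$ if there are none. Then $\mathbb EW\le C/K$.

*Proof.* If $W>u$, the interval $[x_{(1)}+\epsilon,x_{(1)}+\epsilon+u]$ lies in $[\epsilon,1]$ and contains no deficit. Given $i^*$ and $x_{(1)}$, the other deficits are i.i.d. with density at least $f$ on $(x_{(1)},1]$. Thus $\mathbb P(W>u)\le e^{-cu(K-1)}$, and we integrate over $u$. ∎

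We also use two standard inequalities.

- The standard normal density $\phi$ and tail $\bar\Phi$ satisfy $u\le\phi(u)/\bar\Phi(u)\le u+1/u$ for $u>0$.
- The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for all probability measures $P,Q$ and events $E$.

## B Detailed Proofs

In Lemmas 3–5 we fix a regular instance, so probabilities refer only to the rewards and the algorithm's randomness. We let the algorithms run until they commit. Stopping at time $T$ can only reduce the cost.

### B.1 Proof of Theorem 2

**Lemma 3.** Steps 1–2 of Algorithm 1 make at most $C$ pulls in expectation. Except with probability $Ce^{-cK/L}$, they return a top set. The same holds for Step 1 of Algorithm 2, and the top set it returns contains every arm of deficit at most $\epsilon_0/6$.

*Proof.* Consider a trial with $N_a\subseteq N_b$ and $|N_b\setminus N_a|\ge K/L$. Then $|x_a-x_b|<\epsilon$, and all deficits in $N_b\setminus N_a$ lie on one side of $(x_a-\epsilon,x_a+\epsilon)$. At least $cK$ arms of $N_a$ have deficits within $\epsilon/2$ of $x_a$. So the average mean on $N_a$ minus that on $N_b\setminus N_a$ has absolute value at least $c$, and has the sign of $x_b-x_a$. By subGaussian concentration, the observed difference has the wrong sign with probability at most $e^{-cK/L}$.

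Suppose the trial is accepted and the sign is right, so $x_a<x_b$. The interval $[x_a+\epsilon,x_b+\epsilon)$ contains at least $K/L$ deficits, so $x_b-x_a\ge c/L$. The interval $(x_a-\epsilon,x_b-\epsilon]$ contains none, since $N_a\subseteq N_b$. If $x_a\ge\epsilon$, this interval has mass at least $cL^{-\max\{\beta,1\}}$, contradicting (6).

Hence $x_a<\epsilon$ and $i^*\in N_a\subseteq N_b$. Since $x_a\le x_w-\epsilon<x_b<x_a+\epsilon$, we get $N_a\setminus N_w=\{j:x_j\le x_w-\epsilon\}$. This set contains $a$. Its arms have deficits at most $1-\epsilon$ and below $x_b$, so it is a top set.

In each trial, with probability at least $c$, we have $x_a\in[\epsilon_0/4,\epsilon_0/3]$, $x_b\in[\epsilon_0/2,2\epsilon_0/3]$, and the right sign. The trial is then accepted, and $|S|\ge\#[0,\epsilon_0/4]\ge KF(\epsilon_0/5)$. So both algorithms need at most $C$ trials in expectation, which also gives the error bound. The last claim follows from $\#[0,\epsilon_0/6]\le KF(\epsilon_0/5)$. ∎

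**Lemma 4.** Start Step 3 of Algorithm 1 from a top set $S$, and let $\ell_0=\log(eK/|S|)$. The algorithm commits to an arm $j$ with $x_j-x_{(1)}\le W$. Its expected cost before committing is at most $\epsilon\log_\kappa(L/\ell_0)+C$.

*Proof.* By Proposition 1, $S$ remains a top set and shrinks in every phase that does not commit. The final arm is a twin of $i^*$, which proves the first claim.

Consider a phase with $|S|=n$, and put $h=(n/K)^{1/\beta}=e^{(1-\ell)/\beta}$. Call the phase *large* if $n\ge8U$ and *small* otherwise. We will use that $U\ge L^2$ and $K(U/K)^{1/\beta}\ge L^2$.

**Small phases.** By (7) and (8), all deficits in $S$ are at most $\bar h=C(U/K)^{1/\beta}$, and $\rho_k\le CK\bar h$. Moreover,
$$U\bar h\le CL^CK^{-\min\{\beta,1/\beta\}}.$$
Thus $k\rho_k\le CKU\bar h<K/\ell$ for every $k\le n$. The phase pulls all of $S$ and commits, at cost at most $8U\bar h\le1$.

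**Cost of a large phase.** All deficits in $S$ are at most $Ch$. By (7), there is a constant $\delta>0$ with $x_{(\lceil n/2\rceil)}-x_{(\lceil\delta n\rceil)}\ge ch$. By (8), the degrees of the best $\lceil\delta n\rceil$ arms and those of the worst half of $S$ differ by at least $cKh$.

The random order meets both groups within $C$ pulls in expectation. After that, the stopping rule holds as soon as $k\ge1/(ch\ell)$. So the phase samples at most $C+C/(h\ell)$ arms in expectation. Its witness costs at most $\epsilon+Ch$. Since $h\le C/\ell$,
$$\text{the expected cost of a large phase is at most }\epsilon+C/\ell. \tag{10}$$

**Progress in a large phase.** Let $n'$ be the next size of $S$, if the phase does not commit. Suppose it samples two arms of ranks $r_1$ and $r_2\ge r_1+U$. By (9), the second has degree at least $|N_b|$. By Proposition 1(b), $n'<r_2$.

Since $\rho_k\le CKh$, the rule $k\rho_k\ge K/\ell$ cannot hold before $m=\lceil c/(h\ell)\rceil$ pulls. If $m\ge n$, the phase commits. Otherwise, let $r=\lceil\ell n/m\rceil$. If $2r+U\le n$, the first $m$ samples meet both rank intervals $[1,r]$ and $(r+U,2r+U]$, except with probability $2(1-r/n)^m\le2e^{-\ell}$.

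Thus, with probability at least $1-2e^{-\ell}$, the phase commits or
$$n'\le2r+U\le C\ell^2nh+3U.$$
The same conclusion is trivial if $2r+U>n$. If this bound holds and the next phase is large, then $n'\le C\ell^2nh$. In that case the next value of $\ell$ is at least $\kappa\ell-2\log\ell-C$.

Put $g(u)=\kappa u-3\log u$, and let $\ell_*$ be a large constant. On $[\ell_*,\infty)$, $g$ is increasing and $g(u)\ge\sqrt\kappa\,u$. We have shown the following.

(∗) After a large phase with $\ell\ge\ell_*$, with probability at least $1-2e^{-\ell}$, either there is no further large phase or the next value of $\ell$ is at least $g(\ell)$.

**Summing over phases.** Every large phase samples at least two arms. With probability at least $c$, the first two have ranks in $[1,n/4]$ and $(n/2,3n/4]$, and then the phase commits or $n'\le3n/4$. Hence the phases with $\ell<\ell_*$ have total expected cost at most $C$.

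Now let $u_0=\max\{\ell_0,\ell_*\}$ and $u_{k+1}=g(u_k)$. By (∗), the expected number of large phases with $\ell\in[u_k,u_{k+1})$ is at most $(1-2e^{-u_k})^{-1}$. By (10), their total expected cost is at most $\epsilon+C/u_k$.

Since $u_k\ge\kappa^{k/2}\ell_*$, we have $\sum_k1/u_k\le C$. For $\ell_*$ large enough, we also have
$$u_k=\kappa^ku_0\prod_{i<k}\Big(1-\frac{3\log u_i}{\kappa u_i}\Big)\ge\frac12\kappa^k\ell_0 .$$
As $\ell\le L+1$, at most $\log_\kappa(L/\ell_0)+C$ values of $k$ can occur. Summing over them proves the lemma. ∎

*Proof of Theorem 2.* The regret is always at most $T$. Irregular instances and the failure event of Lemma 3 therefore contribute at most $CT/K^2$. Otherwise we apply Lemma 4 with $\ell_0\ge1$. By Lemma 2, the rounds after commitment contribute at most $T\,\mathbb EW\le CT/K$. The additive constants are absorbed because $T\ge K$. ∎

### B.2 Proof of Theorem 3

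**Lemma 5.** Let $S$ be a top set that contains all arms of deficit at most $\epsilon_0/6$. Consider one iteration of Step 2 of Algorithm 2, with arm $a\in S$, $\nu$ plays and target $d$. Put $s=(\nu L)^{-1/2}$ and suppose $K^{-\gamma}\le d\le s$. There is an event $E$, of probability at least $1-e^{-c\sqrt K}$, on which the iteration returns an arm with deficit in $[d/2,d]$. Moreover,
$$\mathbb E[\text{cost}\cdot\mathbf 1_E]\le\nu x_a+Cs^{\beta+1}/d^\beta .$$

*Proof.* For $j\in S$, Proposition 1(a) and (6) give $|\hat x_j-x_j|\le C\sqrt{L/K}\le d/10$. So any returned arm has deficit in $[d/2,d]$.

Call an arm *suitable* if its deficit is in $[0.7d,0.8d]$. The search stops no later than the first suitable arm. By (6) there are at least $cKd^\beta$ suitable arms. They all lie in $S$, since $d\le L^{-1/2}\le\epsilon_0/6$.

Put $z=\sqrt L/2$ and $p=\bar\Phi(z)$, so that $p\ge K^{-1/4}$. As $S$ is a clique, its arms are shortlisted independently, with probabilities
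$$p_j=\bar\Phi\big(z+2x_j\sqrt\nu\big)=\bar\Phi\Big(z+\frac{x_j}{zs}\Big).$$
Integrating the bounds on $\phi/\bar\Phi$ gives $p_j\le pe^{-x_j/s}$ for all $j$, and $p_j\ge e^{-3}p$ when $x_j\le s$.

The number $Q$ of shortlisted suitable arms thus has mean at least $cpKd^\beta\ge c\sqrt K$. Let $E=\{Q\ge\mathbb EQ/2\}$. The Chernoff bound gives the stated probability.

Given a shortlist with $Q\ge1$, each of its arms is pulled with probability at most $1/Q$. Since $Ks^\beta\ge L$, regularity gives
$$\sum_{j\in S}p_jx_j\le p\sum_{k\ge1}ks\,e^{1-k}\,\#[0,ks]\le CpKs^{\beta+1}.$$
Dividing by $\mathbb EQ/2$ bounds the cost of the search on $E$. The plays of $a$ add $\nu x_a$. ∎

*Proof of Theorem 3.* Fix a regular instance, and suppose Step 1 succeeds as in Lemma 3. All targets $d_1,\dots,d_J$ are at least $K^{-\gamma}$. Write $s_k=(\nu_kL)^{-1/2}$. We check that $d_{k+1}\le s_k$ and sum the costs from Lemma 5.

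- **Case $\beta>1$.** There are two iterations, each with $\nu=1$ and $d\in\{s,s/4\}$. Each costs at most $C$.

- **Case $\beta=1$.** For $k=0$ we have $d_1=s_0^2$, and the cost is at most $C$. For $k\ge1$, we have $s_k\ge2^{-k}L^{-3/4}\ge d_{k+1}$. The cost is at most $\nu_kd_k+Cs_k^2/d_{k+1}\le C/\sqrt L$. There are $\lceil\sqrt L\rceil$ iterations, so the total is at most $C$.

- **Case $\beta<1$.** For $k=0$ we have $d_1=s_0^2$, and the cost is at most $1+CL^{(\beta-1)/2}$. For $k\ge1$, the bound $L\le1/d_k$ gives $s_k\ge d_k/\sqrt2\ge d_{k+1}$. The cost is at most
$$2d_k^{1-\sigma}+Cd_k^{\sigma(\beta+1)/2-q\beta}.$$
Both exponents are positive and $d_{k+1}\le d_k/4$, so the total is at most $C$.

In all three cases, $2\le J\le L$, $d_J\le d_{J-1}/4$ and $\log(1/d_{J-1})\ge cD$. For $\beta<1$, the last inequality holds because $d_{J-1}^{\,q^2}=d_{J+1}<K^{-\gamma}$.

If all iterations succeed, then $x_{a_{J-1}}-x_{a_J}\ge d_{J-1}/4\ge K^{-\gamma}$. By (8), the witness in Step 3 exists, and it costs at most $1$. By Proposition 1(b), the new top set has size at most $\#[0,d_{J-1}]\le CKd_{J-1}^\beta$. Hence $\ell_0\ge cD$, and Lemma 4 bounds the remaining cost before commitment by $\Lambda+C$.

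Irregularity and all failure events together have probability at most $C/K^2$. The rounds after commitment contribute at most $CT/K$ by Lemma 2. This proves the upper bound, and Theorem 1 gives the lower bound. ∎

### B.3 Proof of Proposition 2

(a) Run Steps 1–2 of Algorithm 1. Then read the degrees from the graph and commit to an arm of minimum degree in $S$. The bound follows from Proposition 1(a) and Lemmas 1–3.

(b) We use a two-instance argument, as in Theorem 1 of Qi et al. (2025). Consider the event that one deficit lies in $[0,1/K]$, one lies in $[2/K,3/K]$, and no other lies in $[0,3/K]\cup[\epsilon,\epsilon+3/K]$. Its probability is at least
$$K(K-1)(c/K)^2(1-C/K)^{K-2}\ge c.$$
On this event the two best arms are twins. Swapping their means preserves the event, the prior density and the labeled graph.

The KL divergence between the full reward tables of the two instances is at most $4T(3/K)^2\le36$. By the Bretagnolle–Huber inequality, in each round the probabilities of missing the best arm in the two instances sum to at least $e^{-36}/2$. Each miss loses at least $1/K$. Summing over rounds and averaging over the event gives $R_T\ge cT/K$.

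(c) Here no deficits are revealed. After $t$ rounds, every arm has the posterior (1) with $\chi\equiv1$, and the events $\mathcal G_t$ satisfy the same probability bound as before. For $1\le t<K$, put $s=(tL)^{-1/2}$. On $\mathcal G_t$, (2) gives $\psi(x')\ge\psi(x)-10$ for $0<x<x'<s$. Hence
$$\mathbb P_t(x_{i_{t+1}}\le s/2)\le C\,\mathbb P_t(x_{i_{t+1}}>s/2),$$
and so $\mathbb E_tx_{i_{t+1}}\ge c(tL)^{-1/2}$. Summing over $t<K$ and subtracting $K\,\mathbb Ex_{(1)}\le C$ gives $R_T\ge c\sqrt{K/L}$. ∎
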